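\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator*{\esssup}{ess\,sup}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathcal T}}

\begin{document}
\frenchspacing

\title[Dry friction for a closed string]
{Asymptotic optimality of dry friction for a closed string: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the problem of stopping a closed string by a force of size at most one acting at a single point. The initial
state is even, with bounded slope and velocity. Fedorov and Ovseevich showed that dry friction is an asymptotically
optimal feedback for this problem. We give a short self-contained proof of their theorem. The bound for an arbitrary
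control is the triangle inequality along a characteristic. By following the characteristic backward from the final time,
one sees that dry friction attains equality whenever the final amplitude exceeds $1/2$. The argument does not require
solving the feedback equation, and it gives an explicit error term.
\end{abstract}

\maketitle

\section{Introduction}

Time-optimal feedback for an oscillating system is seldom available in closed form, and one looks for simple laws that
are almost as fast far from the target. A natural candidate is dry friction, which opposes the velocity with all the
available force. Fedorov and Ovseevich derived this law for a closed string from the asymptotics of reachable sets and
proved its asymptotic optimality in Ref.~\cite{FO}, after an announcement in Ref.~\cite{OF}. Here we obtain their theorem
from d'Alembert's formula and one observation about signs.

\subsection{Problem statement}

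The displacement $f(x,t)$ of the string, where $x\in\T=\R/2\pi\Z$ and $t\geq0$, satisfies
\begin{equation}\label{string}
    f_{tt}=f_{xx}+u(t)\delta(x),\qquad f(\cdot,0)=f_0,\quad f_t(\cdot,0)=f_1 .
\end{equation}
A control $u$ is \emph{admissible} if it is measurable and $|u|\leq1$. A solution is a $C^1$ curve of distributions on
$\T$ that satisfies the equation in the sense of distributions. Throughout the paper, \emph{$f_0$ is even and Lipschitz,
and $f_1$ is even, bounded and measurable}. The size of the state is measured by
\begin{equation}\label{rho}
    \rho(t)=2\pi\Vert g(\cdot,t)\Vert_{L_\infty(\T)},\qquad g=f_x+f_t .
\end{equation}
For an even solution, $f_x$ and $f_t$ are the odd and even parts of $g$. Our initial states are therefore all the even
states with finite $\rho$, as in Ref.~\cite{FO}. The equality $\rho=0$ means that the string is flat and at rest, which is
the goal of the \emph{stop-moving problem}.

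The \emph{dry-friction law} requires that, for almost every $t$,
\begin{equation}\label{friction}
    u(t)\in-\sign v(t),\qquad v(t)=\frac{d}{dt}f(0,t),
\end{equation}
where $\sign0=[-1,1]$. Put $M=\min\{\rho(0),\rho(T)\}$. The main theorem of Fedorov and Ovseevich
\cite[Theorem~6]{FO} asserts that under this law
\begin{equation}\label{FO1}
    (\rho(0)-\rho(T))/T=1+O(1/T+1/M)\quad\mbox{as }T,M\to\infty,
\end{equation}
whereas every admissible control satisfies
\begin{equation}\label{FO2}
    (\rho(0)-\rho(T))/T\leq1+O(1/T+1/M).
\end{equation}
We prove both statements with an error smaller than $2\pi/T$. The first needs only $\rho(T)>\pi$, and the second needs
no condition on $\rho$.

The reduction to a difference equation, with which we begin, is not new. Travelling waves were used for a string with
friction at one point by Friedlander~\cite{Friedlander} and Keller~\cite{Keller}, and the function $g$ is the main
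variable of Ref.~\cite{FO}. Chitour, Marx and Mazanti~\cite{CMM} reduce a string with a fixed end and set-valued boundary
damping to the iteration of a scalar map; see also the earlier Ref.~\cite{PV}. For dry friction their map is, up to sign
and scale, the one in Eq.~\eqref{map} below, and they use it to prove well-posedness and to describe the limit motion. The
count of revolutions that bounds the effect of an arbitrary control appears in the work of Lokutsievskiy and Ovseevich
\cite[Example~1]{LO}, where the final position of the string is also prescribed. What we add is the backward argument of
Section~\ref{sec:optimality}, which makes Eq.~\eqref{FO1} the equality case of this count. No result of these papers is
used in the proofs.

\subsection{Structure}

Section~\ref{sec:model} solves the linear equation, and Section~\ref{sec:existence} shows that dry friction defines a
unique motion. The main theorem is proved in Section~\ref{sec:optimality}, using Section~\ref{sec:model} only.
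Section~\ref{sec:features} treats minimum time and sharpness, and Section~\ref{sec:conclusion} compares the proof with
earlier ones. The Appendix answers a question of Ref.~\cite{FO} on contraction.

\section{The model in terms of a travelling wave}\label{sec:model}

Fix an admissible control $u$, and put $G=f_0'+f_1$. Define a locally bounded function $w$ on $[0,\infty)$ by
\begin{equation}\label{w}
    w=G\ \mbox{ on }[0,2\pi),\qquad w(t+2\pi)=w(t)+u(t)\ \mbox{ for }t\geq0 .
\end{equation}
We claim that the solution of Eq.~\eqref{string} is
\begin{equation}\label{dalembert}
    f(x,t)=\tfrac12\bigl(W(t+x)+W(t+2\pi-x)\bigr),\qquad 0\leq x\leq2\pi,
\end{equation}
where $W$ is the primitive of $w$ for which $f(0,0)=f_0(0)$.

The right-hand side is invariant under $x\mapsto2\pi-x$, so it defines an even continuous function on $\T$. As a
function of $t$ it is a $C^1$ curve in $L_1(\T)$. At $t=0$ its derivatives $f_x$ and $f_t$ are the odd and even parts of
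$G$, that is, $f_0'$ and $f_1$. For any smooth $W$, the function~\eqref{dalembert} solves the free wave equation away
from $x=0$, and $f_x(0+,t)-f_x(0-,t)=W'(t)-W'(t+2\pi)$. Hence
\[
    f_{tt}-f_{xx}=\bigl(W'(t+2\pi)-W'(t)\bigr)\delta(x).
\]
This identity of distributions survives locally uniform limits in $W$. It thus holds for our $W$, for which its
right-hand side is $u\delta$. Finally, the solution is unique, since the Fourier coefficients of the difference of two
solutions satisfy $\ddot c_k+k^2c_k=0$ with zero initial data. The claim is proved.

Differentiating Eq.~\eqref{dalembert}, we find $g(x,t)=w(t+x)$ for $0<x<2\pi$, and $v(t)=\frac12(w(t)+w(t+2\pi))$. This
gives the two formulas that we need:
\begin{gather}
    \rho(t)=2\pi\esssup_{t\leq s<t+2\pi}|w(s)|\quad\mbox{for every }t, \label{window}\\
    v(t)=w(t)+\tfrac12u(t)=w(t+2\pi)-\tfrac12u(t)\quad\mbox{for almost every }t. \label{velocity}
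\end{gather}

\medskip
\noindent{\bf Remark.} In Ref.~\cite{FO} the velocity of the loaded point is defined as the limit of
$\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}g(x,t)\,dx$ as $\epsilon\to0$. This limit equals
$\frac12(W'(t)+W'(t+2\pi))=v(t)$ for almost every $t$, so the two definitions of the motion agree.

\section{Existence and uniqueness of the motion}\label{sec:existence}

By Eq.~\eqref{velocity}, the dry-friction law reads $u\in-\sign(w+u/2)$. The value $u=-1$ satisfies it exactly when
$w\geq\frac12$, the value $u=1$ exactly when $w\leq-\frac12$, and a value $u\in(-1,1)$ exactly when $u=-2w$. So the law is
equivalent to $u=-\sat(2w)$, where $\sat a$ is the point of $[-1,1]$ nearest to $a$. The recursion~\eqref{w} becomes
\begin{equation}\label{map}
    w(t+2\pi)=w(t)-\sat(2w(t)).
\end{equation}
It determines measurable functions $w$ and $u$ from $G$, one period after another. We have recovered the existence
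theorem \cite[Theorem~5]{FO}.

\begin{theorem}\label{motion}
For each even initial state with finite $\rho$ there is an admissible control, unique up to a null set, for which the
solution of Eq.~\eqref{string} obeys the law~\eqref{friction}.
\end{theorem}

\section{Asymptotic optimality: the backward argument}\label{sec:optimality}

For $s\geq0$ write $s=y+2\pi n$, with $y\in[0,2\pi)$ and $n$ an integer. By Eq.~\eqref{w}, the number $w(s)$ is obtained
from $G(y)$ in $n$ steps of size at most one. Thus, for every admissible control,
\begin{equation}\label{triangle}
    |G(y)|\leq|w(s)|+n .
\end{equation}
Under dry friction we have, for almost every $s$,
\begin{equation}\label{equality}
    |G(y)|=|w(s)|+n\quad\mbox{ if }\ |w(s)|>\tfrac12 .
\end{equation}
To see this, let $w(s)>\frac12$ and $n\geq1$. Eq.~\eqref{velocity} gives $v(s-2\pi)\geq w(s)-\frac12>0$. Hence
$u(s-2\pi)=-1$, and
\[
    w(s-2\pi)=w(s)+1 .
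\]
This value again exceeds $\frac12$, so the step can be repeated, and after $n$ steps we reach $G(y)=w(s)+n$. The case
$w(s)<-\frac12$ is symmetric, and the case $n=0$ is trivial. The only excluded $s$ are those congruent modulo $2\pi$ to a
time at which Eq.~\eqref{friction} or Eq.~\eqref{velocity} fails, and they form a null set.

Now let $s$ run over $[T,T+2\pi)$. The map $s\mapsto y$ is a measure-preserving bijection onto $[0,2\pi)$, and $n$ equals
$\lfloor T/2\pi\rfloor$ or $\lceil T/2\pi\rceil$. Taking essential suprema in Eq.~\eqref{triangle} and using
Eq.~\eqref{window}, we get
\[
    \rho(0)-\rho(T)\leq2\pi\lceil T/2\pi\rceil<T+2\pi .
\]
If $\rho(T)>\pi$, the supremum defining $\rho(T)$ may be restricted to the points with $|w(s)|>\frac12$. Under dry
friction, Eq.~\eqref{equality} then gives
\[
    \rho(0)-\rho(T)\geq2\pi\lfloor T/2\pi\rfloor>T-2\pi .
\]
Division by $T$ completes the proof of the main theorem.

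\begin{theorem}\label{main}
Let the initial state be even with $\rho(0)<\infty$, and let $T>0$. If the motion obeys the dry-friction
law~\eqref{friction} and $\rho(T)>\pi$, then
\begin{equation}\label{main1}
    \left|\frac{\rho(0)-\rho(T)}{T}-1\right|<\frac{2\pi}{T}.
\end{equation}
For every admissible control, whatever the value of $\rho(T)$,
\begin{equation}\label{main2}
    \frac{\rho(0)-\rho(T)}{T}<1+\frac{2\pi}{T}.
\end{equation}
In particular, Eqs.~\eqref{FO1} and~\eqref{FO2} hold with absolute constants as soon as $M>\pi$.
\end{theorem}

\noindent{\bf Remarks.} (i) Ref.~\cite{FO} also allows the plain supremum in the definition of $\rho$. If $G$ is given at
every point and Eqs.~\eqref{friction} and~\eqref{velocity} are imposed at every time, the latter as the definition of $v$,
then the same proof covers that version, with no exceptional set.

(ii) In Ref.~\cite{FO}, Eq.~\eqref{FO2} is deduced from the bound $\rho(T)\leq T$, $T\geq2\pi$, for motions starting at
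zero \cite[Theorem~4]{FO}. In that bound $T$ has to be rounded up to a multiple of $2\pi$, since $u\equiv1$ gives
$\rho(3\pi)=4\pi$. The correction does not affect the asymptotics.

\section{Properties of the dry-friction flow}\label{sec:features}

\subsection{Away from the target}

Eqs.~\eqref{triangle} and~\eqref{equality} also compare dry friction directly with any other control. They relate $\rho$
to the minimum time without a computation of reachable sets.

\begin{corollary}\label{exact}
Fix an even initial state with $\rho(0)<\infty$. Let $\rho$ refer to dry friction, and $\widetilde\rho$ to an arbitrary
admissible control. Then
\begin{equation}\label{comparison}
    \rho(T)\leq\max\{\pi,\widetilde\rho(T)\}\quad\mbox{ for all }T\geq0,
\end{equation}
so that no control reaches a set $\{\rho\leq r\}$ with $r\geq\pi$ sooner than dry friction does. Moreover, let
$\tau=\inf\{T:\rho(T)\leq\pi\}$, and let $T_*$ be the infimum of the times in which an admissible control can stop the
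string. Then
\begin{equation}\label{times}
    \rho(0)-3\pi\leq\tau\leq T_*<\rho(0)+2\pi .
\end{equation}
\end{corollary}

\begin{proof}
Let $w$ and $\widetilde w$ be the two waves. For almost every $s$ with $|w(s)|>\frac12$ we have
$|w(s)|=|G(y)|-n\leq|\widetilde w(s)|$. This proves Eq.~\eqref{comparison}, and with it $\tau\leq T_*$. The lower bound
for $\tau$ follows from Eq.~\eqref{main2}. Finally, the admissible feedback $\widetilde u=-\sat\widetilde w$ gives
$|\widetilde w(t+2\pi)|=\max\{|\widetilde w(t)|-1,0\}$, so it stops the string by the time
$2\pi\lceil\rho(0)/2\pi\rceil$.
\end{proof}

The constant $2\pi$ in Eq.~\eqref{main1} cannot be decreased. Indeed, let $G$ be a constant
$K\geq\lceil T/2\pi\rceil+1$. Eq.~\eqref{map} gives $w(s)=K-n$ for $s<T+2\pi$, and hence
$\rho(0)-\rho(T)=2\pi\lfloor T/2\pi\rfloor$. This is arbitrarily close to $T-2\pi$ when $T$ lies just below a multiple
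of $2\pi$.

\subsection{Close to the target}

If $\rho(0)\leq\pi$, then Eq.~\eqref{map} gives $w(t+2\pi)=-w(t)$. The loaded point sticks and $\rho$ stays constant, as
observed in \cite[Section~10.2]{FO}. On the other hand, the feedback used in the last proof stops such a string by the
time $2\pi$. Taking $\rho(0)=\pi$, we see that the threshold $\pi$ cannot be lowered in Theorem~\ref{main} or in
Eq.~\eqref{comparison}.

\section{Conclusion}\label{sec:conclusion}

The earlier arguments run forward in time. The proof in \cite[Section~9.2]{FO} starts from a functional equation for the
velocity that involves the whole past of the control. It checks that the signs persist over times comparable with $M$,
and then cuts $[0,T]$ into pieces of that length. The shorter argument in \cite[Section~10.1]{FO}, which is the closest
to ours, treats $T\in2\pi\Z$. It solves the functional equation case by case and passes between the norms of the velocity
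and of the state. Both rely on support functions and duality for the bound on other controls. One could also reach
Eq.~\eqref{FO1} by the method of Ref.~\cite{CMM}, computing the iterates of the three-branch map~\eqref{map}.

In forward time the amplitude falls, so one must control when it changes sign or enters the sticking zone. In backward
time it grows, and the condition $w>\frac12$ reproduces itself. The hypothesis of the theorem supplies this condition at
the final time. For this reason Section~\ref{sec:optimality} needs neither the solution of the feedback equation nor a
partition of the time interval, and both halves of the theorem come from the single inequality~\eqref{triangle}.

\section*{APPENDIX. Contraction in the energy norm}

Appendix~III of Ref.~\cite{FO} shows by a formal computation that the dry-friction flow does not increase distances in
the energy norm, and leaves open whether this holds for the rigorously constructed flow. The scalar recursion settles the
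question. The map $a\mapsto a-\sat(2a)$ is continuous and piecewise linear with slopes $\pm1$, so it is $1$-Lipschitz. For
two dry-friction motions with bounded data $G$ and $\widehat G$, Eq.~\eqref{map} therefore gives
$|w(s)-\widehat w(s)|\leq|G(y)-\widehat G(y)|$ almost everywhere. Letting $s$ run over $[T,T+2\pi)$, we obtain
\[
    \Vert g(\cdot,T)-\widehat g(\cdot,T)\Vert_{L_p(\T)}\leq\Vert G-\widehat G\Vert_{L_p(\T)},\qquad1\leq p\leq\infty .
\]
Odd and even functions are orthogonal, so $\int_\T g^2\,dx=\int_\T(f_x^2+f_t^2)\,dx$. The case $p=2$ is thus the required
estimate.

\begin{thebibliography}{9}

\bibitem{FO}
A.~Fedorov and A.~Ovseevich, \emph{Asymptotic control theory for a closed string}, arXiv:1704.08623 (2017). Theorem and
section numbers refer to the arXiv text.

\bibitem{OF}
A.~Ovseevich and A.~Fedorov, \emph{Asymptotically optimal control for a simplest distributed system}, arXiv:1612.01485
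(2016).

\bibitem{Friedlander}
F.~G.~Friedlander, \emph{On the oscillations of a bowed string}, Proc. Cambridge Philos. Soc. \textbf{49} (1953),
516--530.

\bibitem{Keller}
J.~B.~Keller, \emph{Bowing of violin strings}, Comm. Pure Appl. Math. \textbf{6} (1953), 483--495.

\bibitem{CMM}
Y.~Chitour, S.~Marx, and G.~Mazanti, \emph{One-dimensional wave equation with set-valued boundary damping:
well-posedness, asymptotic stability, and decay rates}, ESAIM Control Optim. Calc. Var. \textbf{27} (2021), article~84;
arXiv:2002.06186.

\bibitem{PV}
M.~Pierre and J.~Vancostenoble, \emph{Strong decay for one-dimensional wave equations with nonmonotone boundary damping},
Control Cybernet. \textbf{29} (2000), 473--484.

\bibitem{LO}
L.~V.~Lokutsievskiy and A.~I.~Ovseevich, \emph{Asymptotic control theory for a closed string.~II}, Trudy Mat. Inst.
Steklova \textbf{321} (2023), 194--214; arXiv:2202.09087.

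\end{thebibliography}

\end{document}
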